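# Sample Size Thresholds for Improving on Linear ICA in Weakly Distorted Source Mixtures with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal nonlinear distortion (MND) principle of Zhang and Chan (2008) is designed for independent component analysis (ICA) of nearly linear mixtures. Its analysis for distorted source mixtures, where each observation is a sum of univariate functions of the sources, assumes that the sources have been separated. We ask how many samples any method needs to achieve this more accurately than a linear method. We fix the number of sources and bound the distortion by $\varepsilon$. The source densities lie near reference densities that have finite fourth moments and scores bounded together with all their derivatives. A linear method has error $O(\varepsilon)$ from $N=\varepsilon^{-2}$ samples. We prove that no method has worst-case error of smaller order for $N\le\varepsilon^{-6}$, and that for generic reference densities $N\gg\varepsilon^{-6}$ suffices for error $o(\varepsilon)$. When the sources share a symmetric reference density, we determine the threshold in every case. It is $\varepsilon^{-6}$ generically, $\varepsilon^{-8}$ for a family containing the Student densities, and infinite for the family containing the logistic density. No other threshold occurs in this setting.

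**Keywords:** nonlinear ICA, minimal nonlinear distortion, distorted source mixtures, minimax lower bound, score function

## 1. Introduction

ICA tries to recover independent sources from mixtures of them. For invertible linear mixtures of non-Gaussian sources, independence determines the sources up to order and scale (Comon, 1994). For general nonlinear mixtures it does not (Hyvärinen and Pajunen, 1999), and further information is needed.

One kind of information is the form of the mixing, as in the post-nonlinear model (Taleb and Jutten, 1999). Another is that the nonlinearity is weak. Zhang and Chan (2008) turned the latter into the MND principle, which selects the independent outputs that best reconstruct the data linearly. Their first theorem concerns distorted source (DS) mixtures, $x_i=\sum_j f_{ij}(s_j)$, and identifies each MND output as a principal component. It rests on their assumption A1, that each output is a function of a single source.

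When the distortion has size $\varepsilon$, linear ICA already satisfies A1 up to an error of order $\varepsilon$. A natural improvement of the theorem would therefore guarantee A1 up to an error $o(\varepsilon)$, possibly with another regularizer or by exploiting the DS form. In this paper we determine when such a guarantee is possible, for sources near smooth reference densities with bounded scores.

Estimating a regular parameter to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ samples. Here more than $\varepsilon^{-6}$ are needed, even if the linear part and the source densities are known, and this order is optimal for generic reference densities. For a common symmetric reference density we classify all exceptions by a differential equation for the score. They include the Student and logistic densities, two standard source models in ICA.

Section 2 formulates the problem, Section 3 reduces it to a question about a single source, and Section 4 gives the thresholds. Proofs are in the appendices.

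## 2. Nonlinear ICA for Weakly Distorted Source Mixtures

We first give the model and the error measure, and then discuss earlier results.

### 2.1 The Mixing Model

Fix $n\ge2$. We observe $N$ independent copies of

$$\mathbf x=\mathcal F(\mathbf s)=\mathbf A(\mathbf s+\mathbf h(\mathbf s)),\qquad h_i(\mathbf s)=\sum_{j\ne i}h_{ij}(s_j). \tag{1}$$

The class $\mathcal M(\varepsilon)$, for $0<\varepsilon\le1/(2n)$, consists of the models satisfying the following assumptions.

**B1:** $\mathbf A$ belongs to a fixed nonempty compact set of invertible matrices.

**B2:** Each $h_{ij}$ is continuously differentiable, with $|h_{ij}(0)|\le\varepsilon$ and $|h_{ij}'|\le\varepsilon$.

**B3:** The sources are independent, and their densities $\bar p_j$ satisfy $\int(1+t^4)|\bar p_j-p_j|\,dt\le\varepsilon$. The fixed *reference densities* $p_j$ are positive and smooth and have finite fourth moments. Each score $u_j=p_j'/p_j$ is bounded, as is each of its derivatives.

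By B2, $\mathcal F$ is a diffeomorphism. If $\mathbf A$ has no zero entry and $\varepsilon$ is small, all the functions $f_{ij}$ are invertible, as Zhang and Chan require. Constants $c,C>0$ may depend on $n$, the compact set and the reference densities.

### 2.2 The Separation Error

For a separation system $\mathbf y=\mathcal G(\mathbf x)$ and a model $m$, let

$$\operatorname{err}(\mathcal G;m)^2=\min_{\pi}\sum_j\ \inf_{r\text{ monotone}}E\{(s_j-r(y_{\pi(j)}))^2\}, \tag{2}$$

where $\pi$ ranges over permutations. This error ignores the trivial indeterminacies and measures the mixing left in the outputs. The minimax error is

$$R(N,\varepsilon)=\inf_{\hat{\mathcal G}}\sup_{m\in\mathcal M(\varepsilon)}E\operatorname{err}(\hat{\mathcal G};m).$$

The infimum is over all separation systems learned from the sample. Lower bounds on $R$ thus apply to MND and to every other regularizer.

### 2.3 Relation to Previous Works

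Buchholz and Schölkopf (2024) proved, under conditions on the contrast function, that linear ICA recovers slightly nonlinear mixtures with an error of the order of the perturbation. The upper bound in our Theorem 1 is a version of this fact, included as a benchmark. For unrestricted perturbations, measure-preserving flows give exact spurious solutions (Buchholz et al., 2022). Such flows generally leave the DS class, so they do not settle our question.

DS mixings are additive decoders in the sense of Lachapelle et al. (2023). The sufficient nonlinearity condition used there for identifiability requires at least $2n$ channels, whereas we have $n$. Two-channel triangular DS mixings are additive noise models (Hoyer et al., 2009), whose non-identifiable cases were listed by Zhang and Hyvärinen (2009). Our example for logistic sources is an instance of their Situation V. To our knowledge, the finite thresholds and the completeness of the classification are new.

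We use Le Cam's two-point method and adapt the finite-difference proof of the Darmois–Skitovich theorem (Kagan et al., 1973). A similar cancellation of low-order terms produces the rate $N^{-1/6}$ for two-component mixture distributions (Heinrich and Kahn, 2018).

## 3. Nearly Indistinguishable Mixtures

Both the lower and the upper bounds depend on how closely two different DS models can agree in distribution.

### 3.1 For Lower Bounds

**Lemma 1** *Suppose that for all small $\delta$ we have models $m,\tilde m\in\mathcal M(C\delta)$ with the same $\mathbf A$, with source densities at least $p_j/2$, and with no distortions other than those indexed by $12$ and $21$. Suppose that $h_{12}/\delta\to g$ and $\tilde h_{12}/\delta\to\tilde g$ locally uniformly, where $\tilde g-g$ is not constant. If the two laws of $\mathbf x$ are at Hellinger distance $O(\delta^k)$, then $R(N,\varepsilon)\ge c\min\{\varepsilon,N^{-1/(2k)}\}$. If they are equal, then $R(N,\varepsilon)\ge c\varepsilon$.*

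See Appendix A for a proof.

### 3.2 For Upper Bounds

Write $\partial=d/dt$. We call a density $p$ with score $u$ *ambiguous of order $k$* if

$$p\,e^{b(g+u)}=(1+b\partial+b^2S_2+\dots+b^kS_k)(p\,e^{bg})\pmod{b^{k+1}} \tag{3}$$

for some smooth function $g$ and real constant-coefficient differential operators $S_j$ of order at most $j$. Here $b$ is a formal variable.

**Lemma 2** *Let $1\le k\le4$, and let $\varepsilon\to0$ along a sequence. Consider two sequences of mixtures as in Eq. 1, with $\mathbf A=\mathbf I$ and with B2 holding for $C\varepsilon$. Suppose that in both the sources are independent, converge in law to the $p_j$, and have uniformly integrable fourth powers. Suppose also that, locally uniformly, $h_{ij}/\varepsilon\to g_{ij}$, $\tilde h_{ij}/\varepsilon\to\tilde g_{ij}$, and the characteristic functions of the mixtures differ by $o(\varepsilon^k)$. Then*

$$\tilde g_{ij}-g_{ij}=\kappa_{ij}u_j+\mathrm{const},\qquad \kappa_{ij}=-\kappa_{ji}.$$

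*If $k\ge2$ and $\kappa_{ij}\neq0$, then $p_j$ is ambiguous of order $k$.*

See Appendix B for a proof. Although the distortions are arbitrary functions, only one number per pair of sources is hard to determine. Fitting the empirical characteristic function then gives the following.

**Lemma 3** *There is an estimated model, with linear part $\hat{\mathbf A}$ and mixing $\hat{\mathcal F}$, for which the following hold uniformly over $m\in\mathcal M(\varepsilon)$.*

1. *$E\operatorname{err}(\hat{\mathbf A}^{-1};m)\le C(\varepsilon+N^{-1/2})$.*
2. *Let $k\in\{3,4\}$, and suppose that at most one $p_j$ is ambiguous of order $k$. If $\varepsilon\to0$ and $N\varepsilon^{2k}\to\infty$, then $E\operatorname{err}(\hat{\mathcal F}^{-1};m)=o(\varepsilon)$.*

See Appendix C for a proof.

## 4. Investigation of the Required Sample Size

We begin with a bound that holds for all reference densities, and then ask when it is sharp.

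### 4.1 For All Reference Densities

**Theorem 1** *Under B1–B3, for all $N\ge1$,*

$$c\min\{\varepsilon,N^{-1/6}\}\le R(N,\varepsilon)\le C(\varepsilon+N^{-1/2}).$$

*The upper bound is achieved by a linear separation system. The lower bound holds even if $\mathbf A$ is known and the source densities are exactly the $p_j$.*

See Appendix D for a proof. A linear system is therefore minimax optimal, up to a constant, throughout $\varepsilon^{-2}\le N\le\varepsilon^{-6}$. The lower bound comes from the two mixings

$$\mathcal F_\pm(s_1,s_2)=\big(s_1\pm\delta u_2(s_2),\ s_2\mp\delta u_1(s_1)\big). \tag{4}$$

The map $\mathcal F_-^{-1}\circ\mathcal F_+$ is one step of the trapezoidal rule for the Hamiltonian flow of the log-density. It moves the sources by order $\delta$, but changes their law by only $O(\delta^3)$.

### 4.2 For Generic Reference Densities

We distinguish three kinds of reference density $p$, with score $u$. Symmetric means even.

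- $p$ is *generic* if $1,u,u^2,u^3,u',uu',u''$ are linearly independent.
- $p$ is of *logistic type* if $p(t)\propto\cosh(\lambda t)^{-a}$ for some $a,\lambda>0$.
- $p$ is of *Student type* if it is symmetric, is not of logistic type, and for some constants $e_1,e_2,\gamma$ satisfies

$$u''=e_1uu'-\tfrac12e_2u^3+\gamma u. \tag{5}$$

**Lemma 4** *Let $p$ be a reference density as in B3.*

1. *If $p$ is symmetric, it is of exactly one of the three kinds.*
2. *If $p$ is generic, it is not ambiguous of order 3.*
3. *If $p$ is of Student type, it is ambiguous of order 3 but not of order 4.*

See Appendix E for a proof. Combining Theorem 1 with Lemmas 3 and 4 gives the next result directly.

**Theorem 2** *Assume B1–B3, and let $\varepsilon\to0$ with $N=N(\varepsilon)$.*

1. *If at most one $p_j$ is not generic, then $R(N,\varepsilon)=o(\varepsilon)$ if and only if $N\varepsilon^6\to\infty$.*
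2. *If all $p_j$ are symmetric and at most one is of logistic type, then $N\varepsilon^8\to\infty$ implies $R(N,\varepsilon)=o(\varepsilon)$.*

In part 2, the logistic type plays the role that the Gaussian plays in linear ICA.

### 4.3 For a Common Symmetric Reference Density

**Theorem 3** *Assume B1–B3 with $p_1=\dots=p_n=p$ symmetric. The following three cases are exhaustive.*

| Kind of $p$ | Lower bound on $R(N,\varepsilon)$ | As $\varepsilon\to0$, $R(N,\varepsilon)=o(\varepsilon)$ |
|---|---|---|
| Generic | $c\min\{\varepsilon,N^{-1/6}\}$ | if and only if $N\varepsilon^6\to\infty$ |
| Student type | $c\min\{\varepsilon,N^{-1/8}\}$ | if and only if $N\varepsilon^8\to\infty$ |
| Logistic type | $c\varepsilon$ | for no choice of $N$ |

See Appendix F for a proof. All three cases occur. The logistic and hyperbolic secant densities are of logistic type. The Student density with $\nu>4$ degrees of freedom satisfies Eq. 5 with $e_1=6/(\nu+1)$, $e_2=8/(\nu+1)^2$ and $\gamma=0$.

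The sources in the DS experiment of Zhang and Chan, $\frac35z+\frac25z^3$ with $z$ Gaussian, are generic. In their tails $u^2$ is of order $1/|\log p|$, whereas for the other two kinds $u^2$ converges exponentially fast in $\log p$ (Appendix E).

#### 4.3.1 Remark

Exact ambiguities also occur near a density with unbounded score. For $0<\varepsilon<1$, let $f(t)=\operatorname{arsinh}(\varepsilon\sinh t)$, and give two sources the density proportional to

$$\frac{(\cosh f(t)+\varepsilon\cosh t)^{-1/\varepsilon}}{\cosh f(t)}.$$

As $\varepsilon\to0$, this expression tends to $e^{-\cosh t}$, and $f=O(\varepsilon)$ on bounded sets. The two invertible mixtures $\mathbf x=(s_1\pm f(s_2),\,s_2\mp f(s_1))$ have the same law.

To see this, put $c_i=\cosh s_i$, $d_i=\cosh f(s_i)$, $U=d_1d_2+\varepsilon^2c_1c_2$ and $V=c_1d_2+c_2d_1$. The Jacobian is $U/(d_1d_2)$, so the density of $\mathbf x$ is proportional to $U^{-1}(U+\varepsilon V)^{-1/\varepsilon}$. For either sign, $V=\cosh x_1+\cosh x_2$ and $U^2=\varepsilon^2V^2+(1-\varepsilon^2)^2$. This identity is akin to the independence-preserving Yang–Baxter maps of Sasada and Uozumi (2022).

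## 5. Conclusion

Under B1–B3, no method guarantees assumption A1 of Zhang and Chan to a better order than a linear method unless $N\gg\varepsilon^{-6}$. For a common symmetric reference density, the exact threshold is $\varepsilon^{-6}$, $\varepsilon^{-8}$ or infinite. These are worst-case statements in fixed dimension. They leave room for constant-factor gains and for gains on particular mixtures, such as those reported for MND. Our estimator knows the class $\mathcal M(\varepsilon)$, and we make no claim about its computational cost. The exact rate above the threshold and the classification of asymmetric densities remain open.

## Appendix A. Proof of Lemma 1

Change coordinates so that $\mathbf A=\mathbf I$. We first show that every $\mathcal G$ satisfies $\operatorname{err}(\mathcal G;m)+\operatorname{err}(\mathcal G;\tilde m)\ge c\delta$.

Regard $\mathbf s$ and $\tilde{\mathbf s}$ as functions of $\mathbf x$. Suppose an output $y$ is matched to $s_1$ through $r$, and to $\tilde s_i$ through $\tilde r$. Replacing $y$ by $-y$ if necessary, take $r$ nondecreasing. We construct a volume-preserving map $\mathbf x\mapsto\mathbf x'$, from a fixed box into a bounded set, with two properties. It increases $s_1$ by at least $c\delta$, and it moves $\tilde s_i$ by at least $c\delta$ against the direction of monotonicity of $\tilde r$.

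If $i\ne1$ or $\tilde r$ is nonincreasing, a fixed translation does this. Otherwise, choose $t$ and an interval of values of $x_2$ on which $(\tilde g-g)(x_2+t)-(\tilde g-g)(x_2)\ge4c$. With $\bar g=(g+\tilde g)/2$, set

$$x_1'=x_1+\delta\{\bar g(x_2+t)-\bar g(x_2)\},\qquad x_2'=x_2+t,$$

and keep the other coordinates. Both properties follow from $s_1=x_1-\delta g(x_2)+o(\delta)$ and $\tilde s_1=x_1-\delta\tilde g(x_2)+o(\delta)$.

If $y(\mathbf x')\le y(\mathbf x)$, the absolute errors of $r(y)$ at the two points sum to at least $c\delta$. Otherwise those of $\tilde r(y)$ do. Both densities of $\mathbf x$ are uniformly bounded below on bounded sets, so integration over the box proves the claim.

The total variation distance between the two laws of the sample is $O(\sqrt N\delta^k)$. It is at most $1/2$ when $\delta$ is a small multiple of $\min\{\varepsilon,N^{-1/(2k)}\}$, and then the two expected errors sum to at least $c\delta/2$. If the laws are equal, take $\delta$ to be a small multiple of $\varepsilon$. (Q.E.D.)

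## Appendix B. Proof of Lemma 2

Consider the first two channels, and write $p=p_1$ and $g=g_{21}$. Tildes refer to the second mixture. The characteristic function of $(x_1,x_2)$ is $\chi\omega$, where

$$\chi(\xi,\eta)=Ee^{i\xi s_1+i\eta h_{21}(s_1)},\qquad \omega(\xi,\eta)=Ee^{i\xi(x_1-s_1)+i\eta(x_2-h_{21}(s_1))}.$$

Taylor expansion and uniform integrability give, locally uniformly,

$$\chi=\sum_{j=0}^k(i\varepsilon\eta)^jM_j^\varepsilon(\xi)+o(\varepsilon^k),\qquad M_j^\varepsilon(\xi)\to M_j(\xi)=\frac1{j!}\int pg^je^{i\xi t}dt. \tag{6}$$

Likewise $\omega$ has an expansion in powers of $\varepsilon\xi$, with bounded coefficients depending on $\eta$.

Choose $r>0$ so that the characteristic functions of $p_1$ and $p_2$ are within $1/2$ of $1$ on $[-r,r]$. Taking logarithms gives

$$\log(\tilde\chi/\chi)=\sum_{j=0}^k(\varepsilon\eta)^jA_j^\varepsilon(\xi)+o(\varepsilon^k)\qquad(|\xi|\le r),$$

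$$\log(\omega/\tilde\omega)=\sum_{l=0}^k(\varepsilon\xi)^lB_l^\varepsilon(\eta)+o(\varepsilon^k)\qquad(|\eta|\le r).$$

In each line the other variable may range over any bounded set. The coefficients are bounded, and $A_0^\varepsilon\to0$.

By hypothesis, the two left sides agree up to $o(\varepsilon^k)$ on $[-r,r]^2$. Interpolate the first sum in $\xi$ at $k+1$ fixed points of $[-r,r]$. This gives a polynomial

$$P^\varepsilon=\sum_{l,j=0}^kP_{lj}\xi^l\eta^j,\qquad P_{lj}=O(\varepsilon^j),\quad P_{l0}\to0,$$

whose coefficient of $\xi^l$ is $\varepsilon^lB_l^\varepsilon(\eta)+o(\varepsilon^k)$. Evaluating this coefficient at $k+1$ values of $\eta$ shows that also $P_{lj}=O(\varepsilon^l)$. For every real $\xi$ and $|\eta|\le r$ we now have $\log(\omega/\tilde\omega)=P^\varepsilon+o(\varepsilon^k)$, and hence

$$\tilde\chi=e^{P^\varepsilon}\chi+o(\varepsilon^k). \tag{7}$$

Write $P^\varepsilon=\sum_j(i\varepsilon\eta)^jP_j^\varepsilon(\xi)$. Along a subsequence, $P_j^\varepsilon$ converges to a polynomial $P_j$ of degree at most $j$, with $P_0=0$. Insert Eq. 6 in Eq. 7, compare powers of $\eta$, and pass to the limit. The result is

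$$\sum_jb^j\tilde M_j=\exp\Big(\sum_jb^jP_j\Big)\sum_jb^jM_j\pmod{b^{k+1}}.$$

By Fourier inversion, $pe^{b\tilde g}=(1+\sum_{j\ge1}b^jS_j)(pe^{bg})$ modulo $b^{k+1}$, in the sense of distributions. Each $S_j$ has constant coefficients and order at most $j$. Taking real parts, we may assume the coefficients are real.

Write $S_1=\kappa\partial+c_0$. The first-order term gives $\tilde g-g=\kappa u_1+c_0$. Multiplying the identity by $e^{-bc_0}$ removes $c_0$. If $k\ge2$ and $\kappa\ne0$, the second-order term reads $\kappa g'=\kappa^2u_1^2/2-S_2p/p$, so $g$ is smooth. Dividing $g$ by $\kappa$ and rescaling $b$ gives Eq. 3.

Finally, $P_1=-i\kappa_{21}\xi+c_0$, so the coefficient of $\xi\eta$ in $P^\varepsilon$ is $\varepsilon\kappa_{21}+o(\varepsilon)$. The corresponding polynomial for $s_2$ has coefficient $\varepsilon\kappa_{12}+o(\varepsilon)$. Each remaining source contributes a linear function plus $o(\varepsilon)$ to the log-characteristic function of $(x_1,x_2)$. The two polynomials therefore sum to a linear function plus $o(\varepsilon)$ on $[-r,r]^2$, which gives $\kappa_{21}+\kappa_{12}=0$. (Q.E.D.)

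## Appendix C. Proof of Lemma 3

**The estimator.** Let $\varphi_m$ be the characteristic function of $\mathbf x$ and $\hat\varphi$ its empirical version. The functions $e^{i\xi^T\mathbf x}$ are bounded and are Lipschitz in $\xi$ with constant $|\mathbf x|$, whose second moment is uniformly bounded. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives

$$E\sup_{|\xi|\le r}|\hat\varphi-\varphi_m|\le C_rN^{-1/2},$$

with $C_r\ge1$ independent of $m$, $\varepsilon$ and $N$. Put $\|\varphi\|=\sum_{r\ge1}2^{-r}C_r^{-1}\sup_{|\xi|\le r}|\varphi|$. From a countable subset of $\mathcal M(\varepsilon)$ that is dense for this norm, choose $\hat m$ minimizing $\|\varphi_{\hat m}-\hat\varphi\|$ to within $N^{-1/2}$. Then

$$E\|\varphi_{\hat m}-\varphi_m\|\le3N^{-1/2}. \tag{8}$$

**Part 1.** Take any sequence of pairs $m,\tilde m\in\mathcal M(\varepsilon)$ with $\varepsilon\to0$ and $d=\|\varphi_m-\varphi_{\tilde m}\|\to0$. We pass to subsequences freely, using the Arzelà–Ascoli theorem for the distortions.

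Multiply both mixtures by $\mathbf A^{-1}$, so that $\mathbf A=\mathbf I$ and $\tilde{\mathbf A}\to\mathbf B$. The invertible matrix $\mathbf B$ preserves the law $\prod_jp_j$. No $p_j$ is Gaussian, so $\mathbf B$ is a scaled permutation (Comon, 1994).

Permute and rescale the sources of $\tilde m$ so that $\tilde{\mathbf A}=\mathbf I+\Delta$, where $\Delta\to0$ has zero diagonal. Next, replace $\tilde s_j$ by its total contribution to the $j$th channel. This is an increasing function of $\tilde s_j$ that differs from it by $o(\varepsilon)(1+|\tilde s_j|)$. These changes do not affect Eq. 2. They put $\tilde m$ in the form required by Lemma 2, with

$$\tilde h_{ij}(t)=\Delta_{ij}t+O(\varepsilon)(1+|t|),\qquad |\tilde h_{ij}'|=O(\varepsilon+|\Delta|).$$

Both $\operatorname{err}(\tilde{\mathbf A}^{-1};m)$ and $\operatorname{err}(\tilde{\mathcal F}^{-1};m)$ are $O(\varepsilon+|\Delta|)$.

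Suppose that $|\Delta|/(\varepsilon+d)\to\infty$. Lemma 2, with $k=1$ and with $|\Delta|$ in place of $\varepsilon$, would express a nonzero linear function as $\kappa u_j+\mathrm{const}$. This is impossible because $u_j$ is bounded. Hence $|\Delta|=O(\varepsilon+d)$.

It follows that both errors are at most $C(\varepsilon+d)$ for all pairs. Indeed, the errors are bounded, so a sequence violating this for every $C$ would have $\varepsilon+d\to0$. Eq. 8 now proves part 1.

**Part 2.** Suppose further that $d=o(\varepsilon^k)$. Then $\Delta=O(\varepsilon)$ and Lemma 2 applies at scale $\varepsilon$. Every pair of reference densities contains one that is not ambiguous of order $k$, so by antisymmetry all $\kappa_{ij}$ vanish. For $\hat{\mathbf s}=\tilde{\mathcal F}^{-1}(\mathbf x)$ we have

$$\hat{\mathbf s}-\mathbf s=\mathbf h(\mathbf s)-\tilde{\mathbf h}(\mathbf s)+O(\varepsilon^2)(1+|\mathbf s|).$$

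By uniform integrability, $(\hat{\mathbf s}-\mathbf s)/\varepsilon$ converges in mean square to a constant. Thus $\operatorname{err}(\tilde{\mathcal F}^{-1};m)=o(\varepsilon)$ along every such sequence.

Finally, take $\tilde m=\hat m$, and let $a_\varepsilon\to0$ with $a_\varepsilon\sqrt N\varepsilon^k\to\infty$. On the event $d\le a_\varepsilon\varepsilon^k$ the error is uniformly $o(\varepsilon)$. By Eq. 8 the complementary event has probability $o(1)$, and the bound $C(\varepsilon+d)$ shows that it contributes $o(\varepsilon)$ to the expectation. (Q.E.D.)

## Appendix D. Proof of Theorem 1

The upper bound is part 1 of Lemma 3. For the lower bound, give the sources the reference densities, apply Eq. 4 to the first two, and multiply by a fixed $\mathbf A$.

Put $\ell(\mathbf s)=\log p_1(s_1)+\log p_2(s_2)$. Both maps in Eq. 4 have Jacobian determinant $J=1+\delta^2u_1'u_2'$. If $\mathcal F_+(\mathbf s)=\mathcal F_-(\tilde{\mathbf s})$, then

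$$\tilde{\mathbf s}-\mathbf s=\delta\big(u_2(s_2)+u_2(\tilde s_2),\ -u_1(s_1)-u_1(\tilde s_1)\big).$$

This vector is $O(\delta)$ and is orthogonal to $\nabla\ell(\mathbf s)+\nabla\ell(\tilde{\mathbf s})$. Since the third derivatives of $\ell$ are bounded, the trapezoidal rule gives $\ell(\tilde{\mathbf s})-\ell(\mathbf s)=O(\delta^3)$. Also $\log J(\tilde{\mathbf s})-\log J(\mathbf s)=O(\delta^3)$.

The two log-densities of $\mathbf x$ thus differ uniformly by $O(\delta^3)$, and Lemma 1 applies with $k=3$. (Q.E.D.)

## Appendix E. Proof of Lemma 4

**Part 1.** The three kinds are disjoint by their definitions, since the logistic type has $u'\in\operatorname{span}(1,u^2)$. Let $p$ be symmetric and not generic, and split a linear relation into even and odd parts. Either Eq. 5 holds, or

$$u\,(c_0+c_1u^2+c_2u')=0$$

with coefficients not all zero.

In the latter case the bracket vanishes on the closure $Z$ of $\{u\ne0\}$. Since $u(0)=0$ and $u\not\equiv0$, the function $u^2$ is not constant on $Z$. Hence $u'=\alpha_0+\alpha_1u^2$ on $Z$. If $\alpha_0=0$, then $|u'|\le C|u|$ everywhere, forcing $u\equiv0$. So $\alpha_0\neq0$, which makes $Z$ open, and $Z=\mathbb R$. The bounded nonzero solutions with $u(0)=0$ are multiples of $\tanh(\lambda t)$, so $p$ is of logistic type.

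This also shows that for the Student type both $\{1,u^2,u'\}$ and $\{u,u^3,uu'\}$ are linearly independent.

**Part 2.** Put $q=u^2$, $w_j=p^{(j)}/p$, $w=w_2=u'+q$, and $Df=(pf)'/p$. Then $Dw_j=w_{j+1}$, and

$$Dq=2uw-u^3,\qquad D(u^3)=3qw-2q^2,\qquad D(uw)=w^2-qw+uw_3. \tag{9}$$

In Eq. 3, write $\psi=g'$, $S_2=\sigma\partial^2+\sigma_1\partial+\sigma_0$ and $S_3=\sum_j\rho_j\partial^j$. Adding $ct$ to $g$ and replacing $\partial$ by $\partial-bc$ preserves the form of Eq. 3, so we may take $\sigma_0=0$.

Divide Eq. 3 by $pe^{bg}$ and use $e^{-bg}\partial e^{bg}=\partial+b\psi$. The terms of orders 2, 3 and 4 are

$$\begin{aligned}
q/2&=\sigma w+\sigma_1u+\psi,\\
u^3/6&=S_3p/p+\sigma_1\psi+\sigma(D\psi+u\psi),\\
q^2/24&=S_4p/p+\rho_1\psi+\rho_2(D\psi+u\psi)+\rho_3\{D(D\psi+u\psi)+w\psi\}+\sigma\psi^2.
\end{aligned} \tag{10}$$

The first line gives $D\psi+u\psi=(1-\sigma)uw-\sigma w_3-\sigma_1(w+q)$. With $\beta=\sigma(1-\sigma)$ and $\tau=\rho_3-\sigma^2$, the second becomes

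$$\tfrac16u^3-\beta uw-\tau w_3-(\rho_1-\sigma_1^2)u=(\rho_2-2\sigma\sigma_1)w+\sigma_1(\tfrac12-\sigma)q+\rho_0. \tag{11}$$

This is a nontrivial relation among $1,u,q,w,u^3,uw,w_3$. These have the same span as the seven functions in the definition of a generic density, so $p$ is not generic.

**Part 3.** Let $p$ be of Student type.

*Step 1: the signs of $e_1$ and $e_2$.* Suppose $u(t_0)=0$ for some $t_0>0$. Uniqueness for Eq. 5 makes $u$ odd about $t_0$, so $p$ is periodic, which is impossible. Thus $p$ decreases on $(0,\infty)$, and $\theta=\log(p(t)/p(0))$ ranges over $(-\infty,0]$.

By Eq. 5, the derivative of $(q,u',1)$ is $u=\theta'$ times a constant matrix applied to this vector. Therefore $q=Q(\theta)$ and $u'=Q'(\theta)/2$, where

$$Q''-e_1Q'+e_2Q=2\gamma. \tag{12}$$

The functions $Q'$ and $Q''$ are bounded on $(-\infty,0]$ and solve the homogeneous equation. They are linearly independent, because a relation between them would integrate to one among $1,Q,Q'$. Hence both roots of $\mu^2-e_1\mu+e_2$ have nonnegative real part, and $e_1,e_2\ge0$.

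If $e_2=0$, then $Q'-e_1Q=2\gamma\theta+\mathrm{const}$. Boundedness forces $\gamma=0$, giving a relation among $1,Q,Q'$. So $e_2>0$. If $e_1=0$, then $Q$ is periodic and nonnegative with $Q(0)=0$. This gives $u(0)=u'(0)=0$ and so $u\equiv0$. Hence $e_1>0$ as well. Both roots have positive real part, and $Q$ converges exponentially as $\theta\to-\infty$.

*Step 2: order 3.* Put $L=e_1+3$ and $K=e_1+2+e_2/2$. Eq. 5 reads $w_3=Luw-Ku^3+\gamma u$. The odd part of Eq. 11 is therefore equivalent to

$$\tau=-\frac1{6K},\qquad \beta=\frac L{6K},\qquad \rho_1-\sigma_1^2=\frac\gamma{6K}. \tag{13}$$

Since $6K-4L=2e_1+3e_2>0$, we have $0<\beta<1/4$. Real solutions $\sigma$ thus exist, and they differ from $1/2$. The even part of Eq. 11 is then equivalent to $\sigma_1=\rho_2=\rho_0=0$. These values, with $g'=q/2-\sigma w$, show that $p$ is ambiguous of order 3.

*Step 3: order 4.* Suppose the last line of Eq. 10 also holds. Write $\equiv$ for equality modulo $\operatorname{span}(1,w_1,\dots,w_4)$. That line gives

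$$0\equiv\rho_3(1-\sigma)D(uw)-\sigma\tau w^2+(\tfrac12\rho_3-\sigma^2)qw+(\tfrac14\sigma-\tfrac1{24})q^2+\tfrac12\rho_1q. \tag{14}$$

From Eq. 9 and the formula for $w_3$ we obtain

$$w^2=D(uw)-(L-1)qw+Kq^2-\gamma q,\qquad D(uw)\equiv\tfrac KL(3qw-2q^2),$$

$$w_4=Lw^2+\{L(L-1)-3K\}qw-K(L-2)q^2+\gamma(Lq+w).$$

Substituting the first two identities and Eq. 13 turns Eq. 14 into

$$0\equiv(1-2\sigma)\Big\{\Big(\frac{L-1}{12K}-\frac1{2L}\Big)qw+\Big(\frac1{3L}-\frac1{24}\Big)q^2+\frac\gamma{12K}q\Big\}.$$

Since $\sigma\ne1/2$ and the expression is even, there are constants $\lambda_j$ with

$$2\{L(L-1)-6K\}qw+K(8-L)q^2+2L\gamma q=\lambda_4w_4+\lambda_2w+\lambda_0. \tag{15}$$

As functions of $\theta$, the three functions $1,q,w$ span the constants together with the homogeneous solutions of Eq. 12. There are two cases.

*Neither root is twice the other.* Then $1,q,w,q^2,qw,w^2$ are linearly independent, by the independence of the functions $\theta^je^{\mu\theta}$. This covers complex and repeated roots. The coefficient of $w^2$ in Eq. 15 gives $\lambda_4=0$, and then $L=8$, $K=28/3$ and $\gamma=0$. Thus $e_1=5$ and $e_2=14/3$, so both roots $(5\pm\sqrt{19/3})/2$ exceed 1. It follows that $u^2\le Cp$, so $p^{-1/2}$ is Lipschitz and $p(t)\ge c/(1+t^2)$. This contradicts the finite fourth moment.

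*The roots are $\mu$ and $2\mu$, with $\mu>0$.* Then $L=3(1+\mu)$ and $K=(1+\mu)(2+\mu)$. Up to scale, the only relation of degree at most 2 between $q$ and $w$ is $(e^{\mu\theta})^2=e^{2\mu\theta}$. Its quadratic part is a multiple of $(u'-\mu q)^2=\{w-(1+\mu)q\}^2$. Use it to eliminate $w^2$ from Eq. 15. Comparing quadratic parts and dividing by $1+\mu$ gives the polynomial identity

$$6(\mu-2)qw+(2+\mu)(5-3\mu)q^2=\lambda_4(1+2\mu)\{6qw-(5+3\mu)q^2\}.$$

This requires $(2+\mu)(5-3\mu)=(2-\mu)(5+3\mu)$, that is, $\mu=0$, a contradiction. (Q.E.D.)

## Appendix F. Proof of Theorem 3

By Lemma 4 and Theorems 1 and 2, only the last two lower bounds remain. We distort the first two sources only.

**Student type.** Take the solution of Eq. 3 from Step 2 of Appendix E, with $g(0)=0$. Here $g'=(\frac12-\sigma)u^2-\sigma u'$, so all derivatives of $g$ are bounded. Since $u$ is bounded and has constant sign on each half-line, $|g|\le C(1+|\log p|)$. Put

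$$a=\delta g,\qquad \tilde a=\delta(g+u)+\delta^3\rho_1w_3.$$

Give all sources the density $p$. Let $(h_{12},h_{21})=(a,\tilde a)$ in the first model and $(\tilde a,a)$ in the second.

Write $\chi_a(\xi,\eta)=Ee^{i\xi s+i\eta a(s)}$. Take the Fourier transform of Eq. 3 with $b=i\delta\eta$, and include the last term of $\tilde a$. This gives $\chi_{\tilde a}=\Sigma\chi_a+O(\delta^4)$, where

$$\Sigma=1+\delta\xi\eta+\sigma\delta^2\xi^2\eta^2+\delta^3\{\rho_3\xi^3\eta^3-\rho_1(\xi\eta^3+\xi^3\eta)\}.$$

The characteristic functions of the two models are $\chi_{\tilde a}(\xi,\eta)\chi_a(\eta,\xi)$ and $\chi_a(\xi,\eta)\chi_{\tilde a}(\eta,\xi)$. Because $\Sigma$ is symmetric in $\xi$ and $\eta$, they agree up to $O(\delta^4)$.

We now pass to the Hellinger distance. Let $P_\delta$ be the two-channel density under either model, and let $\mathbf s_\delta(\mathbf x)$ be the inverse mixing. The function $\Lambda(\mathbf x)=1+|\log p(x_1)|+|\log p(x_2)|$ is Lipschitz, and $|\mathbf s_\delta-\mathbf x|\le C\delta\Lambda(\mathbf s_\delta)$. Hence $\Lambda(\mathbf s_\delta)\le2\Lambda(\mathbf x)$ for small $\delta$.

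Implicit differentiation and the change-of-variables formula give, for $1\le j\le4$,

$$|\partial_\delta^j\mathbf s_\delta|+|\partial_\delta^j\log P_\delta|\le C\Lambda^j.$$

For small $\delta$ and $0\le j\le4$, it follows that

$$|\partial_\delta^j\sqrt{P_\delta}|\le C\Lambda^je^{C\delta\Lambda}\sqrt{P_0}\le CP_0^{1/4}.$$

The last function is square integrable, because $p$ has a finite second moment. We may therefore differentiate under the Fourier integral. The two densities have the same $\delta$-derivatives at zero up to order 3, and so do their square roots. Taylor's theorem in $L^2$ gives Hellinger distance $O(\delta^4)$, and Lemma 1 applies with $k=4$.

**Logistic type.** We use an explicit instance of Situation V of Zhang and Hyvärinen (2009). After a common rescaling, $p(t)\propto e^{at}(1+e^t)^{-2a}$ for some $a>0$. Let

$$h(t)=\log\frac{1+e^t}{1+(1-\delta)e^t}.$$

Then $h$ and $h'$ are uniformly $O(\delta)$, and $h/\delta\to e^t/(1+e^t)$. Give $s_1$ the density proportional to $pe^{ah}$, and give $s_2$ the density $p$. The density of $(x_1,x_2)=(s_1,s_2+h(s_1))$ is proportional to

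$$e^{a(x_1+x_2)}\{1+e^{x_1}+e^{x_2}+(1-\delta)e^{x_1+x_2}\}^{-2a}.$$

This is symmetric in $x_1$ and $x_2$. Exchanging the two indices gives a second model in $\mathcal M(C\delta)$ with the same law, and Lemma 1 yields $R(N,\varepsilon)\ge c\varepsilon$. (Q.E.D.)
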